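\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\sA}{\mathsf A}
\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tempered Hermite processes of order at least three:\\ sharp tail asymptotics and a condensation transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be a tempered generalized Hermite process of order $k\ge3$ with a nonnegative kernel. We study $P(Z(T)>x)$ as $T\to\infty$, for levels $x\gg\sqrt T$ that grow at most polynomially in $T$. We prove that there is a first order transition at an explicit level of order $T^{k/(2k-2)}$. Below this level the tail obeys Cram\'er's expansion. Above it, one short burst carries at least the fraction $(k-2)/(k-1)$ of the deviation. For the Hermite kernel, with any $H>1/2$, we find the probability up to a factor $1+o(1)$ below, at and above the transition. This rests on a nondegeneracy theorem for the ground states of $(1-\partial^2)^dQ=Q^{k-1}$. An application to powers of the Ornstein--Uhlenbeck process proves a transition predicted in the physics literature and gives its prefactor.
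\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 60F10, 60G22, 60H07, 35R11.

\noindent{\bf Key Words and Phrases:} Generalized Hermite process; Tempering; Wiener chaos; Precise large deviations; Condensation; Ground state.

\section{Introduction}

Hermite processes, and the generalized Hermite processes of Bai and Taqqu \cite{BT}, are standard non-Gaussian models with long memory. Exponential tempering was applied to the Hermite kernel by Sabzikar \cite{Sab} and to generalized kernels by Araya \cite{Ar}, who studied scaling, covariances, cumulants and the limit of vanishing tempering. A tempered process $Z$ has weakly dependent increments, so $Z(T)$ is nearly Gaussian for large $T$. Nevertheless $Z(T)$ stays in the $k$-th Wiener chaos, and its far tail is stretched exponential. To use such a model for rare events, one has to know where the Gaussian description fails and what replaces it.

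In this work we answer both questions for $k\ge3$ and nonnegative kernels, at levels $x\gg\sqrt T$ with $\log x=O(\log T)$. Let $\sigma^2$ be the long-run variance of $Z$, and let $\Lambda$ be the largest total output that a deterministic input of unit energy can produce. Theorem \ref{th1} shows that
\[
-\log P(Z(T)>x)\sim\min_{0\le y\le x}\Big\{\frac12\Big(\frac y\Lambda\Big)^{2/k}+\frac{(x-y)^2}{2\sigma^2T}\Big\}.
\]
The minimizer jumps from $0$ to $\frac{k-2}{k-1}x$ at the level
\begin{equation}\label{xc}
x_c(T)=(k-1)\left(\frac{(\sigma^2T/k)^k}{(k-2)^{k-2}\Lambda^2}\right)^{1/(2k-2)} .
\end{equation}
Below $x_c$ we prove Cram\'er's expansion with relative error $o(1)$. Above $x_c$ we show that the minimizer is the size of a single burst of the path. For the Hermite kernel, Theorem \ref{th2} gives the probability with relative error $o(1)$ also at and above $x_c$. In particular it identifies the window in which the two mechanisms coexist.

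For independent summands with stretched exponential tails, this picture goes back to A.~V.~Nagaev \cite{Nag}; see also \cite{BKLP,EJU}. For some dependent sequences, the zone dominated by one large value is treated in \cite{MR}. For a fixed chaos variable, the logarithmic tail is given by Borell's theorem (see \cite{Led}, and \cite{Mol} for untempered Hermite laws). Lata\l a's inequality \cite{Lat} is uniform in the kernel, but has unspecified constants in the exponent. The method of cumulants \cite{SS,ST} does not locate the end of the Cram\'er zone.

The closest work concerns time integrals of powers of Gaussian processes. Their anomalous large deviations were derived by instanton arguments in \cite{NT,Mee}. Smith \cite{Smi} predicted the first order transition for the Ornstein--Uhlenbeck process. Logarithmic asymptotics at levels $x\asymp T$ were proved for diffusions in \cite{BBLZ}, using regeneration. Tempered Hermite processes have no such structure in general, and for $H<1$ they are not even differentiable. To our knowledge the sharp asymptotics across the transition are new also in the Ornstein--Uhlenbeck case.

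Our proof combines Heinrich's factorization for dependent sums \cite{Hei}, concentration-compactness \cite{Lio}, Gaussian isoperimetry, the Rice formula, and the Laplace method on Wiener space \cite{BA}. The last step needs the optimal burst to be nondegenerate. We prove this by adapting arguments of Albert \cite{Alb} and of Frank and Lenzmann \cite{FL}. The tempered operator is not homogeneous, so the scaling identity used in \cite{FL} becomes nonlocal. Lemma \ref{mono} overcomes this difficulty.

The paper is organized as follows. Section 2 contains the notation and the variational problems. Section 3 treats generalized kernels, and Section 4 the Hermite kernel. Section 5 gives the application. Section 6 is an appendix with the facts from Gaussian analysis that we use, labelled (A1)--(A5).

\section{Preliminaries}

\subsection{Tempered kernels}

Fix $k\ge3$, $\lambda>0$, and a symmetric measurable function $g\ge0$ on $\R_+^k$ that is not a.e.\ zero. For a Borel set $E\subset\R$ put
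\[
f_E({\bf u})=\int_E g(s{\bf 1}-{\bf u})\prod_{i=1}^ke^{-\lambda(s-u_i)}1_{\{s{\bf 1}>{\bf u}\}}\,ds .
\]
The process of \cite{Ar} is $Z(t)=I_k(f_{[0,t]})$, where $I_k$ is the multiple integral with respect to a white noise $W$. We assume throughout:
\begin{itemize}
\item[(H)] the kernel $f_{[0,1]}$, computed with $\lambda/2$ in place of $\lambda$, belongs to $L^2(\R^k)$.
\end{itemize}
This holds for every nonnegative generalized Hermite kernel in the sense of \cite{BT}. It also holds for the Hermite kernel $g({\bf u})=\prod u_i^{d-1}$ when $d>\frac12-\frac1{2k}$, that is, when $H=1+k(d-\frac12)>\frac12$ \cite{Sab}.

We write $\|\cdot\|$ for $L^2$ norms of deterministic functions and $v_t=v(\cdot-t)$. The bracket $\langle\cdot,\cdot\rangle$ also denotes partial contractions. Constants $c,C>0$ may change from line to line. Let $\omega_i(u)=e^{-\lambda|u-i|/2}$.

\begin{lemma}\label{contr}
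For $1\le l<k$, $U\in L^2(\R^l)$ and $V\in L^2(\R^{k-l})$,
\[
\langle f_E,|U\otimes V|\rangle\le C\sum_{i\in\mathbb Z:\ [i,i+1)\cap E\neq\emptyset}\|\omega_i^{\otimes l}U\|\,\|\omega_i^{\otimes(k-l)}V\|\le C\|U\|\|V\|.
\]
In particular, $\|\langle f_E,v_1\otimes\dots\otimes v_l\rangle\|\le C\prod\|v_i\|$ for $1\le l\le k$, uniformly in $E$.
\end{lemma}
\begin{proof}
By (H), $f_{[i,i+1]}$ is at most $\omega_i^{\otimes k}$ times a translate of a fixed $L^2$ function. Apply the Cauchy--Schwarz inequality twice, and use that $\sum_i\omega_i^2$ is bounded.
\end{proof}

The same pointwise bound and (A1) show that an increment of $Z$ inside $[i,i+1]$ is within $Ce^{-cl}$, in each $L^q$, of a function of the noise in $[i-l,i+l]$. Joint cumulants of such increments therefore decay exponentially in the diameter of their index set. Hence the $r$-th cumulant of $Z(T)$ is $c_rT+O(1)$, and $\sigma^2:=c_2>0$ because $g\ge0$. Set
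\[
\psi(s)=\frac{c_2}2s^2+\frac{c_3}6s^3+\frac{c_4}{24}s^4 .
\]

\subsection{The optimal burst}

Define
\[
\Phi_E(v)=\langle f_E,v^{\otimes k}\rangle,\qquad\Phi=\Phi_\R,\qquad\Lambda=\sup_{\|v\|\le1}\Phi(v)\in(0,\infty).
\]
Since $g\ge0$, we have $|\Phi_E(v)|\le\Phi(|v|)\le\Lambda\|v\|^k$. Let $\cM$ be the set of maximizers.

\begin{lemma}\label{cc}
If $\|v^n\|\le1$ and $\Phi(v^n)\to\Lambda$, then, after translations, a subsequence converges in $L^2$ to an element of $\cM$. Thus $\cM$ is nonempty and compact modulo translations.
\end{lemma}
\begin{proof}
Lemma \ref{contr} gives $\sum_i|\Phi_{[i,i+1)}(v^n)|^{2/k}\le C$, so $\Phi(v^n)\le C\sup_i|\Phi_{[i,i+1)}(v^n)|^{1-2/k}$. After translating and extracting, we may assume that $|\Phi_{[0,1)}(v^n)|\ge c$ and $v^n\rightharpoonup v$. Then $v\ne0$, because $f_{[0,1)}\in L^2$.

In the expansion of $\Phi(v+(v^n-v))$ the mixed terms tend to zero, since $\langle f_\R,v^{\otimes l}\rangle\in L^2$ for $l\ge1$. Consequently $1\le\|v\|^k+(1-\|v\|^2)^{k/2}$. This forces $\|v\|=1$, and the convergence is strong.
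\end{proof}

The cost of a burst of size $y\ge0$ is
\[
J(y)=\tfrac12(y/\Lambda)^{2/k}.
\]
Let $a_c=\frac{k-2}{k-1}$. For $z\in[1,\infty]$, let $a(z)$ be the unique solution in $[a_c,1]$ of
\begin{equation}\label{az}
a^{k-2}(1-a)^k=a_c^{k-2}(1-a_c)^k\,z^{2-2k}.
\end{equation}
For $\tau,\xi\ge0$, not both zero, and $K\in(0,\infty]$, put
\[
q_K(u)=\sup_{0\le s<K}\big(su-\tfrac12\sigma^2\tau s^2\big),\qquad \cI(\eta)=J(\eta)+q_\infty(\xi-\eta),\qquad\cI_*=\min_{\eta\ge0}\cI(\eta).
\]

\begin{lemma}\label{rate}
Let $z=\xi/x_c(\tau)\in[0,\infty]$. The set of minimizers of $\cI$ is $\{0\}$ if $z<1$, $\{0,a_c\xi\}$ if $z=1$, and $\{a(z)\xi\}$ if $z>1$. At a positive minimizer,
\begin{equation}\label{curv}
\sigma^2\tau|J''(\eta)|=\frac{k-2}k\,\frac{\xi-\eta}\eta\le\frac1k .
\end{equation}
\end{lemma}
\begin{proof}
The cases $\tau=0$ and $\xi=0$ are immediate. Otherwise $\cI$ increases on $[\xi,\infty)$, while on $(0,\xi)$ its derivative is strictly convex and positive near both ends. So the only candidates are $0$ and the larger zero $\eta=a\xi$ of $\cI'$. The equation $\cI'(\eta)=0$ reads $2\sigma^2\tau J(\eta)=ka(1-a)\xi^2$, which is \eqref{az}. It gives the identity in \eqref{curv}, and
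\[
\cI(\eta)-\cI(0)=\frac{(k-1)\xi^2}{2\sigma^2\tau}\,a(a_c-a).\qedhere
\]
\end{proof}

\section{The process: tails for generalized kernels}

From now on we consider sequences $(T,x)$ such that
\begin{equation}\label{range}
T\to\infty,\qquad x/\sqrt T\to\infty,\qquad\log x=O(\log T).
\end{equation}
Let $R=\max(T^{1/(2k-2)},x^{1/k})$. In the proofs we pass to a subsequence along which $T/R^{2k-2}\to\tau$ and $x/R^k\to\xi$. A sequence $\delta=\delta_T$ is called \emph{slow} if $\delta\to0$ and $\delta\log T\to\infty$.

When $x=o(T)$, let $s_0$ be the solution near $0$ of $T\psi'(s_0)=x$. The \emph{Cram\'er term} is
\[
\cG(T,x)=\frac{\sigma\sqrt T}{\sqrt{2\pi}\,x}\exp\big(T\psi(s_0)-s_0x\big).
\]

\subsection{Blocks and amplitudes}

Split $[0,T]$ into $n=\lfloor T/\log^2T\rfloor$ intervals $\Delta_1,\dots,\Delta_n$ of length $m=T/n$. Let $\hat\Delta_j$ be the open $m/2$-neighbourhood of $\Delta_j$, so that $\hat\Delta_i\cap\hat\Delta_j=\emptyset$ for $|i-j|\ge2$. Put
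\[
Y_j=I_k\big(f_{\Delta_j}1_{\hat\Delta_j^k}\big),\qquad S=\sum_{j=1}^nY_j .
\]
The $L^2$ distance between $Y_j$ and the increment of $Z$ over $\Delta_j$ is $O(e^{-cm})$. By (A1), the sum of the absolute differences is at most $1$ outside an event of probability $O(e^{-R^3})$. Our asymptotic formulas do not change when $x$ is replaced by $x\pm1$. It therefore suffices to study $S$.

Let $\mathcal H$ be a family of smooth functions supported in $[-m/2,m/2]$. It may depend on $T$, but its cardinality and the $H^3$ norms of its members must stay bounded. Let $\Omega_j$ be the event that
\[
\|D^lY_j\|\le m\quad(0\le l<k),\qquad |W(\varphi^{(l)}_t)|\le m\quad(\varphi\in\mathcal H,\ t\in\Delta_j,\ 0\le l\le2),
\]
where $D$ is the Malliavin derivative. These quantities, including the suprema over $t$, have second moments $O(m)$. So $P(\Omega_j)\to1$ uniformly in $j$.

For a set $\cB$ of indices define the \emph{amplitude}
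\[
A_\cB(W)=\inf\Big\{\|v\|:\ W-v\in\bigcap_{j\in\cB}\Omega_j\Big\},\qquad A_j=A_{\{j\}}.
\]
It depends only on the noise in $\bigcup_{\cB}\hat\Delta_j$, and $|A_j(W+v)-A_j(W)|\le\|v1_{\hat\Delta_j}\|$. If $|\cB|$ is bounded and $T$ is large, (A3) gives
\begin{equation}\label{iso}
P(A_\cB>u)\le e^{-u^2/2},\qquad u\ge0.
\end{equation}
By (A2), with Lemma \ref{contr} for the term of highest order,
\begin{equation}\label{amp}
\|D^lY_j\|\le C(m+A_j)^{k-l}\quad(l<k),\qquad\sup_{t\in\Delta_j}|W(\varphi_t^{(l)})|\le C(m+A_j)\quad(l\le2).
\end{equation}
The event that there is no burst is
\[
\cQ_\delta=\{A_j\le\delta R\text{ for all }j\}.
\]

\subsection{The process without bursts}

The variable $S$ has no exponential moments. The next lemma computes its Laplace transform on $\cQ_\delta$. Write $w_j(z)=e^{zY_j}1_{\{A_j\le\delta R\}}$.

\begin{lemma}\label{tilt}
Fix $K$ and $n_0$. The following hold uniformly for complex $|z|\le KR^{2-k}$.
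\begin{enumerate}
\item[(i)] Let $\delta$ be slow, or fixed and smaller than some $\delta_0(K)>0$. If the set $\cB'$ omits at most $n_0$ indices, then
\[
E\prod_{j\in\cB'}w_j(z)=(1+o(1))e^{T\psi(z)} .
\]
\item[(ii)] Let $\delta$ be slow. Let $\Psi$ depend on the noise in at most $n_0$ consecutive intervals $\hat\Delta_j$, and be bounded in $L^{1+\eps}$ for some $\eps>0$. Then
\[
E[\Psi e^{zS};\cQ_\delta]=(E\Psi+o(1))e^{T\psi(z)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
On $\{A_j\le\delta R\}$, \eqref{amp} gives $|zY_j|\le o(1)+CK\delta^{k-2}A_j^2$. Fix $q\ge2$. By \eqref{iso}, $e^{|zY_j|}1_{\{A_j\le\delta R\}}$ is bounded in $L^{2q}$ once $\delta$ is small. Since $\|Y_j\|_{L^r}\le C_r\sqrt m$, it follows that
\begin{equation}\label{small}
\max_j\|w_j-1\|_{L^q}\to0,\qquad\max_j\|w_j\,(Y_j/m)^l\|_{L^q}\to0\quad(1\le l\le5).
\end{equation}

(i) Set $w_j=1$ for the omitted indices. Put $u_j=w_j-1$, $\theta=\max_j\|u_j\|_{L^2}$ and $L_j=E\prod_{i\le j}w_i$, with $L_0=L_{-1}=1$. Expand the product according to the last run of factors $u_i$. By $1$-dependence,
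\[
L_j=L_{j-1}+\sum_{l=1}^jE[u_j\cdots u_{j-l+1}]\,L_{j-l-1}.
\]
Separating even and odd indices shows that the expectation has modulus at most $\theta^l$. If $\theta\le1/6$, induction yields
\begin{equation}\label{ratio}
|L_j/L_{j-1}-1|\le\sum_{l\ge1}\theta^l(1-2\theta)^{-l}\le2\theta .
\end{equation}

This argument works in any commutative Banach algebra. Apply it to $w_j(z+\zeta/m)$ in $\mathbb C[\zeta]/(\zeta^6)$ with the $\ell^1$ norm, as \eqref{small} allows. We obtain $|(\log L_n)^{(5)}(z)|\le Cnm^5$. Thus the fourth order Taylor expansion of $\log L_n$ at $0$ has remainder
\[
O(Tm^4|z|^5)=O(m^4R^{8-3k})=o(1).
\]
By \eqref{iso}, $P(\cQ_\delta^c)$ is smaller than any power of $T$. So $\log L_n(0)=o(1)$, and the first four derivatives at $0$ are the cumulants of $\sum_{\cB'}Y_j$ up to $o(1)$. The mean is zero, and the other three cumulants equal $c_rT+O(m^2)$. This proves (i).

(ii) Let $a,\dots,b$ be the indices involved in $\Psi$, and put $\Psi'=\Psi w_a\cdots w_b$. By \eqref{small}, $\Psi'$ is bounded in $L^{1+\eps/2}$ and $E\Psi'=E\Psi+o(1)$. Let $L'_j=E\prod_{i\ge j}w_i$. Expanding the runs on both sides,
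\[
E[\Psi e^{zS};\cQ_\delta]=\sum_{l,l'\ge0}E\big[\Psi'\,u_{a-1}\cdots u_{a-l}\,u_{b+1}\cdots u_{b+l'}\big]\,L_{a-l-2}\,L'_{b+l'+2}.
\]
By H\"older's inequality and \eqref{small}, the expectation in the sum is at most $C\,o(1)^{l+l'}$ in modulus. Together with \eqref{ratio} and its mirror image, this shows that the sum is $(E\Psi+o(1))L_{a-2}L'_{b+2}$. Compare with the case $\Psi=1$ and use (i).
\end{proof}

\begin{prop}\label{fluid}
If $\tau>0$, $\sqrt T\ll x'=O(R^k)$ and $\delta$ is slow, then $P(S>x',\cQ_\delta)\sim\cG(T,x')$.
\end{prop}
\begin{proof}
Let $T\psi'(s)=x'$. Then $s=O(R^{2-k})$ and $b:=s\sigma\sqrt T\sim x'/(\sigma\sqrt T)\to\infty$. Let $\tilde P$ be the probability proportional to $e^{sS}1_{\cQ_\delta}P$, and put $U=s(S-x')$. Lemma \ref{tilt} gives
\[
P(S>x',\cQ_\delta)\sim e^{T\psi(s)-sx'}\tilde E[e^{-U};U>0],\qquad \tilde Ee^{iuU}=(1+o(1))e^{-(1+o(1))b^2u^2/2},
\]
the latter uniformly for bounded $u$. By Fourier inversion, $b\,\tilde E\phi(U)\to(2\pi)^{-1/2}\int\phi$ for every continuous integrable $\phi$ whose Fourier transform has compact support.

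As in the usual proof of the local limit theorem, $b\,\tilde P(U\in\cdot)$ then converges vaguely to $(2\pi)^{-1/2}$ times Lebesgue measure. Testing against translates of the Fej\'er kernel bounds its mass on unit intervals uniformly. Hence $b\,\tilde E[e^{-U};U>0]\to(2\pi)^{-1/2}$.
\end{proof}

\subsection{Localization}

Let $\mathcal T_\eps$ be the event that
\[
W-(\eta/\Lambda)^{1/k}Rh\in\cQ_\eps
\]
for some minimizer $\eta$ of $\cI$ and some $h\in\cM$ with $\Phi_{[0,T]^c}(|h|)\le\eps$. On this event the noise has at most one burst, and that burst is nearly optimal.

\begin{prop}\label{loc}
We have $R^{-2}\log P(S>x)\to-\cI_*$. For every $\eps>0$,
\[
\limsup R^{-2}\log P(S>x,\mathcal T_\eps^c)<-\cI_* .
\]
\end{prop}
\begin{proof}
\emph{Lower bound.} Let $\eta$ be a minimizer. Choose $\varphi\in C_c^\infty$ with $\Phi(\varphi)>\eta$ and $\|\varphi\|^2/2$ close to $J(\eta)$. Choose $u\neq0$ with $\xi-\Phi(\varphi)<u<\xi-\eta$. For this part take $\mathcal H=\{\varphi\}$, a slow $\delta$, and $v=R\varphi_{T/2}$.

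On $\cQ_\delta$, (A2) and \eqref{amp} give $S(W+v)=S(W)+R^k(\Phi(\varphi)+o(1))$ and $W(v)=o(R^2)$. The Cameron--Martin formula yields
\[
P(S>x)\ge e^{-R^2\|\varphi\|^2/2-o(R^2)}P(S>uR^k,\cQ_\delta).
\]
If $u<0$, the last probability tends to $1$. If $u>0$, then $\tau>0$, and the probability is $e^{-R^2q_\infty(u)+o(R^2)}$ by Proposition \ref{fluid}. The lower bound follows.

\emph{Upper bounds.} We fix $K$ large, then $\delta<\delta_0(K)$ small, and a number $\beta\le\cI_*+1$. Put $n_0=\lceil4(\cI_*+2)/\delta^2\rceil$. By \eqref{iso} and $1$-dependence, the probability that $n_0$ of the $A_j$ exceed $\delta R$ is at most $n^{n_0}e^{-(\cI_*+2)R^2}$. There are $e^{o(R^2)}$ index sets of smaller size. We may therefore fix such a set $\cB$ and work on the event $\{j:A_j>\delta R\}=\cB$.

Let $\cB^+$ consist of the indices at distance at most $1$ from $\cB$, and $\cB'$ of those at distance at least $3$. Put $S'=\sum_{\cB'}Y_j$. The variable $A_{\cB^+}$ is independent of $(Y_j,A_j)_{j\in\cB'}$. Combine \eqref{iso} with the Chernoff bound for $S'$ supplied by Lemma \ref{tilt}(i). Outside an event of probability $e^{-\beta R^2+o(R^2)}$, we get
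\[
\frac{A_{\cB^+}^2}{2R^2}+q_K(S'/R^k)\le\beta .
\]

Write $W=W^0+Rv$, with $W^0\in\bigcap_{\cB^+}\Omega_j$ and $R\|v\|\le A_{\cB^+}+1$. Let $E=\bigcup_\cB\Delta_j$. By (A2), $\sum_\cB Y_j=R^k(\Phi_E(v)+o(1))$. The blocks outside $\cB\cup\cB'$ contribute at most $Cn_0(\delta R)^k\le C\delta R^k$ in absolute value. Hence $S>x$ implies
\begin{equation}\label{key}
J(\Lambda\|v\|^k)+q_K\big(\xi-\Phi_E(v)-C\delta\big)\le\beta+o(1).
\end{equation}
Recall that $\Phi_E(v)\le\Lambda\|v\|^k$ and $q_K\uparrow q_\infty$. If $\beta<\cI_*$, then \eqref{key} is impossible for large $K$ and small $\delta$. This proves the first assertion.

Now take $\beta$ slightly larger than $\cI_*$. Since $J$ is strictly increasing, \eqref{key} forces both $\Lambda\|v\|^k$ and $\Phi_E(v)$ to be close to one minimizer $\eta$. They are as close as we wish if $1/K$, $\delta$ and $\beta-\cI_*$ are small. If $\eta=0$, then $W\in\cQ_\eps$.

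Suppose $\eta>0$, and put $b=(\eta/\Lambda)^{1/k}$. The quantity $\Phi_{E^c}(|v|)\le\Lambda\|v\|^k-\Phi_E(v)$ is small. So $v/\|v\|$ almost maximizes $\Phi$. By Lemma \ref{cc} there is $h\in\cM$ with
\[
\|v-bh\|\le\eps,\qquad\Phi_{E^c}(|h|)\le\min(\eps,\Lambda/2).
\]
For $j\in\cB^+$ this gives $A_j(W-bRh)\le\eps R$. By compactness, $h$ is concentrated at a bounded distance from $E$. For $j\notin\cB^+$, the interval $\hat\Delta_j$ is at distance at least $m/2$ from $E$, so
\[
A_j(W-bRh)\le\delta R+bR\|h1_{\hat\Delta_j}\|\le\eps R .
\]
Thus $W\in\mathcal T_\eps$.
\end{proof}

A diagonal argument now gives a slow sequence $\delta$ such that
\begin{equation}\label{diag}
P(S>x)\sim P(S>x,\mathcal T_\delta).
\end{equation}
Every larger slow sequence has the same property. Let $M_T$ be the largest increment of $Z$ over an interval $\Delta_j\cup\Delta_{j+1}$; these intervals have length about $2\log^2T$.

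\begin{theorem}\label{th1}
Let $k\ge3$, let $g\ge0$ satisfy (H), and assume \eqref{range}.
\begin{enumerate}
\item[(a)] $\displaystyle-\log P(Z(T)>x)\sim\min_{0\le y\le x}\Big\{J(y)+\frac{(x-y)^2}{2\sigma^2T}\Big\}$.
\item[(b)] If $\limsup x/x_c(T)<1$, then $P(Z(T)>x)\sim\cG(T,x)$.
\item[(c)] Suppose that $x/x_c(T)\to z\in(0,\infty]$ with $z\neq1$. Conditionally on $Z(T)>x$, the ratio $M_T/x$ converges in probability to $0$ if $z<1$, and to $a(z)>\frac{k-2}{k-1}$ if $z>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (b) the only minimizer is $0$, so $\mathcal T_\delta\subset\cQ_\delta$. Then \eqref{diag} and Proposition \ref{fluid} give (b). Part (a) follows from (b) if $\xi=0$, and from Proposition \ref{loc} if $\xi>0$.

On $\mathcal T_\delta$, (A2) and \eqref{amp} give $Y_j=R^k(\eta\Phi_{\Delta_j}(h)/\Lambda+o(1))$ uniformly in $j$. By compactness, $\max_j\Phi_{\Delta_j\cup\Delta_{j+1}}(h)\to\Lambda$. So $\max_j(Y_j+Y_{j+1})=(\eta+o(1))R^k$, and (c) follows from Lemma \ref{rate}.
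\end{proof}

\section{The Hermite case}

In this section $g({\bf u})=\prod u_i^{d-1}$ with $d>\frac12-\frac1{2k}$. Put $\gamma(u)=u_+^{d-1}e^{-\lambda u}$ and $\check\gamma(u)=\gamma(-u)$. Then $\Phi_E(v)=\int_E(\gamma*v)^k$. Every $h\in\cM$ satisfies the Euler--Lagrange equation
\begin{equation}\label{EL}
\Lambda h=\langle f_\R,h^{\otimes(k-1)}\rangle=\check\gamma*(\gamma*h)^{k-1}.
\end{equation}
Let $B_h$ be the Hilbert--Schmidt operator with kernel $\frac{k-1}\Lambda\langle f_\R,h^{\otimes(k-2)}\rangle$. Then $B_hh=(k-1)h$. The second order condition for a maximum says that $B_h\le1$ on $h^\perp$.

\subsection{Ground states}

By scaling, we take $\lambda=1$ in this subsection. Let $p=k-1$ and $\sA=(1-\partial^2)^d$. The convolution kernel of $\sA^{-1}$ is the Bessel kernel $\sK=\Gamma(d)^{-2}\gamma*\check\gamma$. It is positive, even and strictly decreasing on $(0,\infty)$, and it lies in $L^k$ by the assumption on $d$.

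The map $v\mapsto u=\gamma*v$ sends $L^2$ onto $H^d$, with $\langle u,\sA u\rangle=\Gamma(d)^2\|v\|^2$. So, for $h\in\cM$, the function $u=\gamma*h$ is an extremal of the embedding $H^d\subset L^k$. By duality, $|u|^{k-2}u$ maximizes $\langle F,\sK*F\rangle/\|F\|_{k/(k-1)}^2$. Positivity of $\sK$ and the strict Riesz rearrangement inequality \cite[Theorem 3.9]{LL} show that $u$ is a multiple of a translate of a positive, even, nonincreasing solution of
\begin{equation}\label{gs}
\sA Q=Q^p .
\end{equation}

We record the regularity of $Q$. Since $Q=\sK*Q^p$ and $\sK\in L^k$, it is continuous and vanishes at infinity. As $H^s\cap L^\infty$ is an algebra, $Q$ belongs to every $H^s$. For $\chi(t)=e^{\frac34\min(|t|,N)}$,
\[
\|\chi Q\|_\infty\le C\|\chi Q^p\|_\infty\le C'+\tfrac12\|\chi Q\|_\infty,
\]
uniformly in $N$. Hence $Q(t)\le Ce^{-3|t|/4}$. By interpolation and \eqref{EL}, all derivatives of $Q$ and $h$ decay exponentially. Differentiating \eqref{EL} gives $B_hh'=h'$.

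\begin{lemma}\label{mono}
Let $d<1$, $F=Q^p$ and $G=(1-\partial^2)^{-1}F$. Then $F/G$ is strictly decreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
Let $\mathsf R_a=(1+a-\partial^2)^{-1}$. We use the Stieltjes representation
\begin{equation}\label{st}
Q=\frac{\sin\pi d}\pi\int_0^\infty a^{-d}\,\mathsf R_aF\,da .
\end{equation}
Put $\mu=\sqrt{1+a}$. On even functions restricted to $(0,\infty)$, the operator $\mathsf R_a$ has kernel $\mu^{-1}\cosh(\mu\min(s,t))e^{-\mu\max(s,t)}$. This kernel is totally positive of order two. So if the ratio of two positive, bounded, even functions is nonincreasing on $(0,\infty)$, the same is true of their images. On odd functions, $\cosh$ is replaced by $\sinh$.

Call $b>0$ \emph{good} if $F/(G+b)$ is nonincreasing on $(0,\infty)$, that is, if
\[
p|Q'|/Q\ge|G'|/(G+b).
\]
Differentiate \eqref{st} and keep only $a\le1$. This gives $|Q'(t)|\ge c\min(t,1)e^{-3t/2}$. On the other hand $Q(t)|G'(t)|\le C\min(t,1)e^{-3t/2}$. Hence every large $b$ is good.

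Suppose that $b$ is good. We have
\[
G+b=\mathsf R_a\big(F+a(G+b)+b\big),
\]
and the ratio of $F$ to the function in parentheses is nonincreasing. Thus $\mathsf R_aF/(G+b)$ is nonincreasing for every $a$. By \eqref{st}, so is $Q/(G+b)$. It follows that
\[
\frac{p|Q'|}Q\ge\frac{p|G'|}{G+b}\ge\frac{|G'|}{G+b/p},
\]
so $b/p$ is good. Iterating and letting $b\to0$, we find that $Q/G$ is nonincreasing. Multiplying by the strictly decreasing function $Q^{p-1}$ finishes the proof.
\end{proof}

\begin{prop}\label{nondeg}
For every $h\in\cM$, $\ker(I-B_h)=\R h'$. The set $\cM$ consists of finitely many translation classes.
\end{prop}
\begin{proof}
Under $v\mapsto\gamma*v$, the kernel of $I-B_h$ becomes the kernel in $H^d$ of $\sL=\sA-pQ^{p-1}$. The second order condition becomes
\begin{equation}\label{index}
\langle u,\sL u\rangle\ge0\quad\text{whenever}\quad\langle u,Q^p\rangle=0 .
\end{equation}
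Equivalently, the positive compact operator $\mathsf S=Q^{(p-1)/2}\sA^{-1}Q^{(p-1)/2}$ has eigenvalues $\mu_0=1>\mu_1=1/p\ge\mu_2\ge\cdots$. We must show that $\mu_2<\mu_1$.

\emph{The case $d\ge1$.} We use total positivity, as in \cite{Alb}, but in the time variable. The function $\gamma$ is log-concave, so $\sK$ is log-concave and continuous. Hence $\det[\sK(s_i-t_j)]_{i,j\le2}\ge0$ for $s_1<s_2$ and $t_1<t_2$, with strict inequality near $(s_1,s_2)=(t_1,t_2)$. The operator $\mathsf S\wedge\mathsf S$ therefore has a nonnegative irreducible kernel on the connected set $\{t_1<t_2\}$. By the Perron--Frobenius theorem its largest eigenvalue $\mu_0\mu_1$ is simple. Thus $\mu_2<\mu_1$.

\emph{The case $d<1$.} On odd functions, $\sA^{-1}$ has the positive kernel $\sK(s-t)-\sK(s+t)$, $s,t>0$. Since $Q'<0$ on $(0,\infty)$, Perron--Frobenius shows that $Q'$ spans the odd part of $\ker\sL$.

Suppose that $\phi\ne0$ is even and $\sL\phi=0$. Then $\phi$ belongs to every $H^s$. We have $\sL Q=(1-p)F$. Moreover, $Q^{[a]}(t)=a^{2d/(p-1)}Q(at)$ solves $(a^2-\partial^2)^dQ^{[a]}=(Q^{[a]})^p$. Differentiation at $a=1$ gives $\sL\,\partial_aQ^{[a]}=-2d\,G$. Therefore
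\begin{equation}\label{orth}
\langle\phi,F\rangle=\langle\phi,G\rangle=0 .
\end{equation}

We count the sign changes of $\phi$ by the argument of \cite{FL}. We need the following extension property of $\sA$ \cite{FF}. For a suitable $c_d>0$, put
\[
\mathcal D(U)=c_d\iint_{\R\times(0,\infty)}y^{1-2d}\big(|\nabla U|^2+U^2\big).
\]
A function $U$ of finite energy has a trace $u\in H^d$, and $\langle u,\sA u\rangle\le\mathcal D(U)$. Equality holds exactly for the extension of $u$ that solves ${\rm div}(y^{1-2d}\nabla U)=y^{1-2d}U$. This extension is real analytic in the open half-plane, and continuous up to the boundary if $u\in H^1$.

Let $U$ be the extension of $\phi$, and suppose that $\{U\ne0\}$ has three components $O_1,O_2,O_3$ in the closed half-plane. Some nontrivial combination $\tilde U$ of $U1_{O_1}$ and $U1_{O_2}$ has a trace $\tilde u$ orthogonal to $F$. Testing the equation for $U$ against the two pieces gives $\mathcal D(\tilde U)=p\int Q^{p-1}\tilde u^2$. By \eqref{index}, equality holds in the trace inequality. So $\tilde U$ is analytic, which is impossible because it vanishes on $O_3$.

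Thus $\{U>0\}$ and $\{U<0\}$ are connected. By the Jordan curve theorem, $\phi$ cannot take alternating signs at four points. Being even and orthogonal to $F$, it changes sign exactly once on $(0,\infty)$, say at $t_1$. By Lemma \ref{mono}, the function $\phi\cdot\big(F-\frac{F(t_1)}{G(t_1)}G\big)$ has constant sign and is not identically zero. This contradicts \eqref{orth}.

\emph{Finiteness.} If there were infinitely many classes, Lemma \ref{cc} would give $h^n\to h$ in $\cM$, with $h^n$ outside the class of $h$. Translate $h^n$ to be as close as possible to $h$, so that $h^n-h\perp h'$. By \eqref{EL}, the unit vectors $e^n=(h^n-h)/\|h^n-h\|$ satisfy $e^n=B_he^n+o(1)$. Since $B_h$ is compact, a subsequence converges to a unit vector of $\ker(I-B_h)$ orthogonal to $h'$. This is a contradiction.
\end{proof}

\subsection{Sharp asymptotics}

Let $\lambda>0$ again be arbitrary. Let $\cM_0$ contain one element $h$ of each translation class of $\cM$. Let $B_h^\perp$ be the restriction of $B_h$ to $\{h,h'\}^\perp$. By Proposition \ref{nondeg}, the constant
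\begin{equation}\label{kappa}
\kappa=\frac1{2\pi}\sum_{h\in\cM_0}\|h'\|\,\Theta_h,\qquad\Theta_h=e^{-k/2}\,{\det}_2(I-B_h^\perp)^{-1/2},
\end{equation}
is finite and positive.

When $\liminf x/x_c(T)\ge1$, let $y$ be the largest solution of
\[
x=y+T\psi'(J'(y)),
\]
and put $s=J'(y)$. By Lemma \ref{rate} and \eqref{curv}, this solution exists for large $T$, and $y/R^k$ tends to the positive minimizer $\eta$ of $\cI$. The \emph{burst term} is
\[
\cC(T,x)=\kappa\,T\Big(1-\frac{k-2}k\,\frac{x-y}y\Big)^{-1/2}\exp\big(-J(y)+T\psi(s)-s(x-y)\big).
\]

\begin{theorem}\label{th2}
Let $Z$ be the tempered Hermite process of order $k\ge3$, with $\lambda>0$ and $H>1/2$. Under \eqref{range},
\[
P(Z(T)>x)\sim\begin{cases}\cG(T,x)&\text{if }\limsup x/x_c(T)<1,\\ \cG(T,x)+\cC(T,x)&\text{if }x/x_c(T)\to1,\\ \cC(T,x)&\text{if }\liminf x/x_c(T)>1.\end{cases}
\]
\end{theorem}
\begin{proof}
By \eqref{diag} and Proposition \ref{fluid}, the minimizer $0$, when present, contributes $\cG$. The parts of $\mathcal T_\delta$ belonging to different minimizers are disjoint, as the proof of Theorem \ref{th1}(c) shows. It remains to prove that a positive minimizer $\eta$ contributes $\cC$.

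\emph{Step 1: locating the burst.} For $h\in\cM_0$, let $\tilde h$ be a smooth cutoff of $h$ to $[-m/2,m/2]$, normalized in $L^2$. We can arrange that $\|\tilde h-h\|_{H^3}=O(e^{-cm})$. Let $\mathcal H$ be the family of these cutoffs. Put $r=(y/\Lambda)^{1/k}\asymp R$ and $X_h(t)=W(\tilde h_t)$.

The function $\gamma*h$ never vanishes. Hence the condition $\Phi_{[0,T]^c}(|h_t|)\le\delta$ forces $t\in[t_0+1,T-t_0-1]$ for some sequence $t_0\to\infty$, which we take at most $m$. After enlarging $\delta$, the relevant part of $\mathcal T_\delta$ implies that $W-r\tilde h_{t_*}\in\cQ_\delta$ for some $h\in\cM_0$ and some such $t_*$.

In that case, \eqref{amp} shows that for each $h^\circ\in\cM_0$ the function $X_{h^\circ}/r$ is within $O(\delta)$ of $t\mapsto\langle h_{t_*},h_t^\circ\rangle$ in $C^2[0,T]$. This correlation tends to $0$ as $|t-t_*|\to\infty$. It equals $1$ only at $(h^\circ,t)=(h,t_*)$, where its second derivative is $-\|h'\|^2$. So there is exactly one pair $(h^\circ,t)$ with $X_{h^\circ}'(t)=0$ and $X_{h^\circ}(t)/r$ close to $1$. It satisfies
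\[
h^\circ=h,\qquad|t-t_*|\le C\delta,\qquad W-r\tilde h_t\in\cQ_{C\delta},\qquad|X_h''(t)|=(1+o(1))\|h'\|^2X_h(t).
\]

Let $\mathcal N_\delta$ count the pairs $(h,t)$ with $t\in[t_0,T-t_0]$, $X_h'(t)=0$ and $W-r\tilde h_t\in\cQ_\delta$. We have shown that $\mathcal N_\delta\le1$, and that $\mathcal N_{C\delta}=1$ on the relevant part of $\mathcal T_\delta$. Also $\mathcal N_{C\delta}=0$ on $\cQ_\delta$. It suffices to prove that
\[
E[\mathcal N_\delta;S>x]\sim\cC\quad\text{for every slow }\delta.
\]

\emph{Step 2: the Rice formula.} Fix $(h,t)$. Put $e=\tilde h'_t/\|\tilde h'\|$, $N_0=W(\tilde h_t)$, $N_1=W(e)$ and
\[
W_\rho=W+(\rho-N_0)\tilde h_t-N_1e .
\]
Formula (A5) expresses $E[\mathcal N_\delta;S>x]$ through the events $\{W_\rho-r\tilde h_t\in\cQ_\delta,\ S(W_\rho)>x\}$.

The condition $W_\rho-r\tilde h_t\in\cQ_\delta$ follows from $W\in\cQ_{\delta/C}$ and $|\rho-r|\le\delta R/C$. Conversely, it implies $W\in\cQ_{C\delta}$ and $|\rho-r|\le C\delta R$ on the event $\{|N_0|,|N_1|\le\delta R\}$. The latter event is independent of $W_\rho$ and has probability $1-o(1)$. Therefore $E[\mathcal N_\delta;S>x]$ lies, up to factors $1+o(1)$, between two expressions of the form
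\begin{equation}\label{rice}
\sum_{h\in\cM_0}\frac{\|h'\|}{2\pi}\int_{t_0}^{T-t_0}E[\mathcal E_t;\cQ_\delta]\,dt,\qquad\mathcal E_t=\int_{|\rho-r|\le\delta R}\rho e^{-\rho^2/2}1_{\{S(W_\rho)>x\}}\,d\rho,
\end{equation}
with different slow sequences $\delta$.

\emph{Step 3: expansion around the burst.} By (A2),
\[
S(W_\rho)=S(W)+\Pi(\rho),\qquad\Pi(\rho)=\sum_{l=0}^k\rho^{k-l}U_l .
\]
Each $U_l$ is a polynomial functional of degree at most $l$, depending on a bounded number of consecutive blocks. It is bounded in $L^2$ by Lemma \ref{contr}. On $\cQ_\delta$, \eqref{amp} gives $|U_l|\le C(\delta R)^l$.

Let $\eps_t=\Phi_{[0,T]^c}(h_t)>0$. It is $o(1)$ on $[t_0,T-t_0]$ and $O(e^{-cm})$ on $[m,T-m]$. H\"older's inequality gives
\[
\|\langle f_{[0,T]^c},h_t^{\otimes(k-1)}\rangle\|\le C\eps_t^{1-1/k}.
\]
The variable $U_1$ is a centered Gaussian. Up to $O(e^{-cm})$, its kernel is the projection of $k\langle f_{[0,T]},h_t^{\otimes(k-1)}\rangle$ onto $\{h_t,h_t'\}^\perp$. Using \eqref{EL}, we obtain
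\[
U_0=\Lambda-\eps_t+O(e^{-cm}),\qquad|U_1|\le C\big(\eps_t^{1-1/k}+e^{-cm}\big)|N|,
\]
where $N$ is a standard normal variable depending on the same blocks.

The coefficient $U_2$ is $\binom k2$ times a double integral, evaluated at the noise $W-N_0\tilde h_t-N_1e$. The kernel of this integral is $\frac\Lambda{k-1}B_{h_t}+o(1)$ in $L^2$. The two removed directions have eigenvalues $k-1$ and $1$. Hence, in $L^2$,
\begin{equation}\label{U2}
\frac{U_2}{k\Lambda}=\frac12I_2(B^\perp_{h_t})-\frac k2+o(1).
\end{equation}

On $\cQ_\delta$, for $|\rho-r|\le\delta R$, we have $\Pi(\rho)=(1+o(1))\Lambda\rho^k$, and so
\[
J(\Pi(\rho))-\frac{\rho^2}2=\frac{1+o(1)}{k\Lambda}\Big(\rho^2(U_0-\Lambda)+\rho U_1+U_2+\sum_{l\ge3}\rho^{2-l}U_l\Big).
\]
For $l\ge3$ we have $\rho^{2-l}|U_l|\le C\delta|U_l|^{2/l}$. The first two terms are controlled by
\[
-\rho^2\eps_t+C\rho\,\eps_t^{1-1/k}|N|\le C'\eps_t^{1-2/k}N^2 .
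\]
Thus there is a deterministic sequence $\epsilon\to0$ such that the variables
\[
\Gamma^\pm=\frac{U_2}{k\Lambda}\pm\epsilon\Big(1+N^2+\sum_{l=2}^k|U_l|^{2/l}\Big)
\]
satisfy
\begin{equation}\label{sand}
\Gamma^-\le J(\Pi(\rho))-\rho^2/2\le\Gamma^+ .
\end{equation}
The upper bound holds for $t\in[t_0,T-t_0]$, and the lower bound for $t\in[m,T-m]$.

The largest eigenvalue of $B_h^\perp$ is strictly less than $1$. By \eqref{U2}, (A1), (A4) and H\"older's inequality, the variables $e^{\Gamma^\pm}$ are bounded in some $L^{1+\eps}$, and $Ee^{\Gamma^\pm}\to\Theta_h$.

\emph{Step 4: integration over the background.} Put $\zeta=(S-x+y)/R^{k-1}$ and $j_2=|J''(\eta)|$. For $|\zeta|\le\sqrt\delta R$, Taylor's formula gives
\[
J(x-S)=J(y)-s(S-x+y)-\tfrac12(j_2+o(1))\zeta^2 .
\]
We claim that on $\cQ_\delta$
\begin{equation}\label{upper}
\mathcal E_t\le\exp\Big(\Gamma^+-J(y)+s(S-x+y)+\tfrac12(j_2+o(1))\min(\zeta^2,\delta R^2)\Big).
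\end{equation}
For $|\zeta|\le\sqrt\delta R$, this follows from \eqref{sand}, because $S(W_\rho)>x$ implies $\rho^2/2>J(x-S)-\Gamma^+$. For $\zeta<-\sqrt\delta R$, we have $\mathcal E_t=0$. For $\zeta>\sqrt\delta R$, we have $\mathcal E_t\le e^{-J(y)+C\delta R^2}$, while the right side of \eqref{upper} is at least $e^{-J(y)+c\sqrt\delta R^2}$. This proves the claim.

In the other direction, fix $K$ and let $t\in[m,T-m]$. On $\cQ_\delta\cap\{|\zeta|\le K,\ |\Gamma^-|\le K\}$, the bound \eqref{sand} gives
\begin{equation}\label{lower}
\mathcal E_t\ge(1+o(1))\exp\big(\Gamma^--J(y)+s(S-x+y)+\tfrac12j_2\zeta^2\big).
\end{equation}

Let $\Psi$ be $e^{\Gamma^+}$ or $e^{\Gamma^-}1_{\{|\Gamma^-|\le K\}}$, with $K$ large. Let $\tilde P$ be the probability proportional to $\Psi e^{sS}1_{\cQ_\delta}P$. By Lemma \ref{tilt}(ii), its normalizing constant is $(E\Psi+o(1))e^{T\psi(s)}$. Since $x-y=T\psi'(s)$, the same lemma gives
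\[
\tilde Ee^{u\zeta}=(1+o(1))\exp\big(\tfrac12(\sigma^2\tau+o(1))u^2\big)\quad\text{uniformly for real }|u|\le R .
\]
So $\zeta$ converges in law under $\tilde P$ to $N(0,\sigma^2\tau)$. By \eqref{curv} we can choose $v$ with $\sigma^2\tau<v<1/j_2$. Then $\tilde P(|\zeta|>u)\le3e^{-u^2/(2v)}$ for $0\le u\le vR$. The quadratic factor in \eqref{upper} is therefore uniformly integrable, and its mean tends to $(1-\sigma^2\tau j_2)^{-1/2}$.

Using \eqref{upper}, and \eqref{lower} with $K\to\infty$, we obtain
\[
E[\mathcal E_t;\cQ_\delta]\sim\Theta_h\,(1-\sigma^2\tau j_2)^{-1/2}\,e^{-J(y)+T\psi(s)-s(x-y)}
\]
uniformly for $t\in[m,T-m]$. The upper bound holds uniformly on $[t_0,T-t_0]$. Insert this in \eqref{rice}, and use $m=o(T)$ and \eqref{curv}. The result is $\cC$.
\end{proof}

The theorem resolves the transition on the scale $T^{(k-2)/(2k-2)}$, which is smaller than the standard deviation of $Z(T)$.

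\begin{corollary}
In the setting of Theorem \ref{th2}, there is $x_*(T)\sim x_c(T)$ such that, for each fixed $u\in\R$ and $x=x_*+u\,\sigma^2T/(a_cx_c)$,
\[
P\big(M_T>a_cx/2\ \big|\ Z(T)>x\big)\longrightarrow\frac{e^u}{1+e^u}.
\]
\end{corollary}
\begin{proof}
By the proofs of Theorems \ref{th1}(c) and \ref{th2}, the conditional probability is $\cC/(\cG+\cC)+o(1)$. At $x=x_c$ we have $\log(\cC/\cG)=o(R^2)$. For $x\sim x_c$,
\[
\partial_x\log(\cC/\cG)=s_0-s+O(1/x)\sim\frac{a_cx_c}{\sigma^2T}.
\]
Take for $x_*$ the root of $\cC=\cG$ near $x_c$.
\end{proof}

\begin{remark}
For $k\ge5$ and fixed $u>0$, Theorem \ref{th2} reduces to $P(Z(T)>uT)\sim\kappa Te^{-J(uT)}$.
\end{remark}

\begin{remark}
We do not prove that the ground state is unique, which is why \eqref{kappa} is a finite sum. The sharp formula at and above $x_c$ is proved only for the Hermite kernel. Kernels that change sign are not treated.
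\end{remark}

\section{An application: powers of the Ornstein--Uhlenbeck process}

For $d>1/2$, the process $X(t)=\int\gamma(t-u)W(du)$ is a stationary Mat\'ern process. For $d=1$ it is the Ornstein--Uhlenbeck process. The observables studied in \cite{NT,Mee,Smi} are ordinary powers of $X$, so we consider
\[
\bar Z(T)=\int_0^T\big(X(t)^k-EX(t)^k\big)\,dt .
\]

\begin{theorem}
Let $k\ge3$ and $d>1/2$. Under \eqref{range}, the conclusions of Theorems \ref{th1} and \ref{th2} hold for $\bar Z$. The constant $\Lambda$ is unchanged, $\sigma$ and $\psi$ are computed from the cumulants of $\bar Z$, and
\[
\kappa=\frac1{2\pi}\sum_{h\in\cM_0}\|h'\|\det(I-B_h^\perp)^{-1/2}.
\]
If $d=\lambda=1$, put $\nu=2/(k-2)$ and $Q(t)=(k/2)^{\nu/2}\cosh^{-\nu}(t/\nu)$. Then
\[
\Lambda=\Big(\int_\R Q^k\Big)^{1-k/2},\qquad\kappa=\frac{n_k}{2\pi}\sqrt{\frac{(k-1)\,\Gamma(2\nu+3)}{\Gamma(\nu+2)\,\Gamma(\nu+3)}},
\]
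where $n_k=1$ for odd $k$ and $n_k=2$ for even $k$.
\end{theorem}
\begin{proof}
Let $Z_l$ be the tempered Hermite process of order $l$ built from $\gamma$. Then
\[
\bar Z=Z_k+\sum_{1\le l\le k-2}b_lZ_l,\qquad b_{k-2}=\binom k2\|\gamma\|^2 .
\]
Define $Y_j$ by truncating each component. It is centered, $E\|D^lY_j\|^2=O(m)$, and $D^kY_j$ is unchanged. Section 3 uses only these facts, locality, and the asymptotics of the cumulants. So it applies as written, and so do Steps 1 and 2.

In Step 3 the bounds on the $U_l$ remain valid; for a component of order one, use $h,h'\in L^1$ in place of Lemma \ref{contr}. There is no component of order $k-1$, so $U_0$ and $U_1$ do not change. The variable $U_2/(k\Lambda)$ increases by
\[
\frac{b_{k-2}}{k\Lambda}\int(\gamma*h)^{k-2}+o(1)=\frac12{\rm tr}\,B_h+o(1)=\frac k2+\frac12{\rm tr}\,B_h^\perp+o(1).
\]
This replaces $\Theta_h$ by $\det(I-B_h^\perp)^{-1/2}$. Step 4 is unchanged.

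For $d=\lambda=1$, the stated $Q$ is the unique positive, even, decaying solution of \eqref{gs}. So $\cM_0$ has $n_k$ elements, $\Lambda$ is as stated, and
\[
\|h'\|^2=\frac{\langle Q',\sA Q'\rangle}{\langle Q,\sA Q\rangle}=\frac{k-1}{2\nu+3}.
\]
The eigenvalue problem for $B_h$ is a P\"oschl--Teller equation, with eigenvalues
\[
\beta_j=\frac{(\nu+1)(\nu+2)}{(\nu+j)(\nu+j+1)},\qquad j\ge0 .
\]
Finally,
\[
\prod_{j\ge2}(1-\beta_j)=\prod_{j\ge2}\frac{(j-1)(j+2\nu+2)}{(j+\nu)(j+\nu+1)}=\frac{\Gamma(\nu+2)\Gamma(\nu+3)}{\Gamma(2\nu+4)}.\qedhere
\]
\end{proof}

\begin{remark}
For $k=4$ and $d=\lambda=1$ we get $J(y)=2\sqrt{y/3}$ and $\kappa=\sqrt6/\pi$. The $r$-th moment of the measure with tail $\kappa e^{-J(y)}$, divided by $r!$, is $\sqrt{6/\pi^3}\,3^r\,\Gamma(r+\frac12)$. This agrees with the Bender--Wu formula \cite{BW} for the large order coefficients of the quartic oscillator, whose absolute values are the numbers $c_r/r!$. It provides an independent check of the constant.
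\end{remark}

\section{Appendix: some elements from Gaussian analysis}

A polynomial functional of degree at most $l$ is a sum of multiple integrals of order at most $l$. For (A1)--(A4) we refer to \cite{Jan,Led}.

\begin{itemize}
\item[(A1)] If $F$ has degree at most $l$, then $\|F\|_{L^q}\le C_{l,q}\|F\|_{L^2}$ and $E\exp\big(c_l(|F|/\|F\|_{L^2})^{2/l}\big)\le2$.

\item[(A2)] A polynomial functional has a version for which
\[
D^lF(W+v)=\sum_{i\ge0}\frac1{i!}\langle D^{l+i}F(W),v^{\otimes i}\rangle\qquad\text{for all }v\in L^2(\R),\ l\ge0,
\]
on a set of full measure that is invariant under these shifts. To obtain it, take cylindrical polynomials that converge almost surely with all their derivatives. Taylor's formula shows that the set of convergence is invariant. We always use such versions, and complete all measures.

\item[(A3)] If $P(\Omega)\ge1/2$, then $P(W-v\in\Omega\text{ for some }\|v\|\le u)\ge1-e^{-u^2/2}$.

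\item[(A4)] If $B$ is symmetric and Hilbert--Schmidt, with eigenvalues $\beta_j<1$, then
\[
Ee^{I_2(B)/2}={\det}_2(I-B)^{-1/2},\qquad{\det}_2(I-B)=\prod_j(1-\beta_j)e^{\beta_j}.
\]

\item[(A5)] Let $\varphi\in C_c^\infty$ have norm one, and put $X(t)=W(\varphi_t)$, $e_t=\varphi'_t/\|\varphi'\|$ and $W_{t,\rho}=W+(\rho-X(t))\varphi_t-W(e_t)e_t$. For measurable $G\ge0$,
\[
E\sum_{t:\,X'(t)=0}G(t,W)=\frac1{2\pi\|\varphi'\|}\iint e^{-\rho^2/2}\,E\big[|W_{t,\rho}(\varphi''_t)|\,G(t,W_{t,\rho})\big]\,d\rho\,dt .
\]
This is the weighted Rice formula \cite[Chapter 6]{AW}. Both sides define measures in $(t,W)$, so the identity extends from bounded continuous weights to measurable ones.
\end{itemize}

\end{document}
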